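\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{remark}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Dir}{\mathcal{S}}
\newcommand{\FSS}{\mathrm{FSS}}

\title{\LARGE\bf The resolution limit of dissipativity verification\\ for polynomial systems from noisy sensor data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Set-membership tests for dissipativity of polynomial systems assume a bound on the equation error. If the sensors are noisy, this bound depends on the unknown dynamics, and the set of systems consistent with the samples is in general non-convex. We determine when verification is possible from the sensor error bounds alone. For systems of degree $r$, readings of range $R$, and Euclidean errors of size $\epsilon$, the worst-case limit is $\epsilon=R/r$ in every dimension. From this limit on, for every system and every choice of readings, some admissible errors make verification impossible. For scalar systems beyond the limit, the consistent set is unbounded whatever the errors are. Below the limit, if the readings cover the range finely enough, a sequence of convex programs encloses all consistent systems without any prior bound on the coefficients. If the readings and errors are sufficiently random and the error bounds are tight, the enclosure almost surely becomes small enough to certify any given strictly dissipative system, and the size of the programs does not grow with the number of samples.
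\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{issipativity} \cite{Willems} allows one to conclude closed-loop stability from a few input-output properties of a plant. It is therefore attractive to establish these properties from measurements. The set-membership approach does so by checking the dissipation inequality for all systems that could have produced the data.

For linear time-invariant (LTI) systems, such tests are given in \cite{Koch} and \cite{Waarde}. Martin and Allg\"ower \cite{MA} derived sum of squares (SOS) tests for polynomial systems and proved in \cite{MA2} that the underlying uncertainty sets are asymptotically consistent for tight noise bounds. Convergence rates for analytic systems with process noise are available in \cite{Musavi}. These works place the noise bound on the equation error. However, as observed in \cite{MA}, if the state and the input are measured inexactly, then the equation error contains the change of the unknown dynamics between the true and the measured point. Bounding it requires knowledge of the system, such as a Lipschitz constant, and the resulting slack need not vanish as data are added.

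Working with the sensor bounds directly is an errors-in-variables problem, which is non-convex already for LTI systems. For those systems, \cite{Cerone} and \cite{Miller} use hierarchies of semi-definite relaxations whose size grows with the number of samples. Under signal-to-noise conditions, \cite{Bisoffi} gives linear matrix inequalities for controller design that are exact for energy bounds and sufficient for pointwise bounds. For polynomial systems, two questions have to our knowledge remained open. How accurate must a sensor be for any guarantee to be possible? And can a convex method be asymptotically exact?

This paper answers both questions through one geometric condition: no nonzero polynomial of the model class may have a zero within the sensor error of every possible reading. If the condition fails, then admissible errors can make every dissipativity property unverifiable (Theorem~\ref{ThmNec}). If it holds and the readings cover their range finely enough, then an iteration of convex programs contracts from every initial guess, down to an error level set by the data, and returns a guaranteed enclosure of all consistent systems (Theorem~\ref{ThmConv}). For sufficiently random data with tight error bounds, this level tends to zero. For ball-shaped errors, under a density and a rank condition, it has the same order as the diameter of the exact non-convex set (Theorems~\ref{ThmRate} and~\ref{ThmLower}). For a Euclidean sensor with range $R$ and error $\epsilon$, and for models of degree $r$, the condition is $\epsilon<R/r$. Theorem~\ref{ThmMain} collects these statements.

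Several ideas come from elsewhere. The value $R/r$ rests on the polynomial plank theorem of Glazyrin, Karasev, and Polyanskii \cite{GKP}, of which we prove a quantitative form with their weight function. For finitely many points, conditions of the same kind as ours appear in algebraic statistics \cite{Kalka}. Our convex constraints ask that the error tube around a model fits into the data, whereas consistency asks that the data fit into the tube. A related reversal underlies Shary's strong compatibility in interval data fitting \cite{Shary}. The new step is that, below the limit, the reversed constraints control every consistent system and can be optimized by a globally contracting iteration.

\section{Preliminaries}

This section fixes the notation, recalls two classical results, and states the verification problem.

\subsection{Notation and classical results}

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and the maximum norm, $B(c,\eta)$ for the closed Euclidean ball, $B_\eta=B(0,\eta)$, and $[t]_+=\max\{t,0\}$. Sums and differences of sets are taken elementwise. Matrices carry the spectral norm $\|\cdot\|$.

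\begin{prop}\label{PropBS}
Let $F$ be an entire function of exponential type at most $\pi/2$ that is real on $\R$ and satisfies $|F(t)|\leq F(0)$ there. Then $F(t)\geq F(0)\cos(\pi t/2)$ for $t\in[-2,2]$.
\end{prop}
\begin{proof}
The Bernstein--Szeg\H{o} inequality \cite{Boas} (Section 11.4) states that $F'^2\leq(\pi/2)^2(\mu^2-F^2)$ on $\R$ whenever $|F|\leq\mu$ on $\R$. Hence $\arccos(F/\mu)$ is $\pi/2$-Lipschitz for $\mu>F(0)$. Let $\mu$ decrease to $F(0)$.
\end{proof}

\begin{prop}\label{PropCubes}
The zero set of a nonzero polynomial on $\R^l$ meets at most $c_0N^{l-1}$ of those closed cubes of the lattice $N^{-1}\mathbb{Z}^l$ that lie in a given ball. The constant $c_0$ depends only on $l$, the ball, and a bound on the degree.
\end{prop}
\begin{proof}
By \cite{Wongkew}, the $\eta$-neighborhood of the zeros in the ball has volume $O(\eta)$ for bounded $\eta$, with a constant of the stated kind. For $\eta=\sqrt{l}/N$, it contains all cubes in question.
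\end{proof}

\subsection{Problem setup}

Let $\xi=(x,u)\in\R^d$ with $d=n+m$, and let $z(\xi)$ be a known vector of $\ell$ distinct monomials with span $\V$. We study the system
\begin{equation}\label{System}
x(t+1)=f(x(t),u(t)),\qquad f\in\V^n,
\end{equation}
about whose coefficients nothing is known. For $g=Az\in\V^n$, we set $\|g\|=\|A\|$. The system is to be analyzed on a compact set
\begin{equation*}
\PP=\{\xi\in\R^d:p_j(\xi)\leq0,\ j=1,\dots,n_p\}
\end{equation*}
with polynomials $p_j$. The supply rate $s$ is a polynomial. To exclude trivial cases, we suppose that $s$ is negative somewhere in the interior of $\PP$.

\begin{defn}[Dissipativity]\label{DefDiss}
System \eqref{System} is dissipative if there is a continuous storage function $\lambda:\R^n\to\R_{\geq0}$ such that
\begin{equation}\label{Diss}
\lambda(f(\xi))-\lambda(x)\leq s(\xi)-\mu|z(\xi)|^2,\quad\forall\xi\in\PP,
\end{equation}
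holds with $\mu=0$. It is strictly dissipative if \eqref{Diss} holds with a margin $\mu>0$ and a twice continuously differentiable $\lambda\geq0$, where $\lambda(0)=0$ is required if $z$ has no constant entry.
\end{defn}

Omitting the constant from $z$ encodes a known equilibrium at the origin. This is the appropriate choice for the $\ell_2$-gain, for which $s=\gamma^2|u|^2-|x|^2$.

The data are $D$ samples $(\tilde{x}_i^+,\tilde\xi_i)$. We call $\tilde\xi_i$ a reading and the unknown point $\xi_i$ behind it the true regressor.

\begin{assu}[Bounded sensor errors]\label{AsNoise}
The samples satisfy
\begin{equation}\label{Data}
\tilde\xi_i=\xi_i+e_i,\qquad\tilde{x}_i^+=f(\xi_i)+w_i
\end{equation}
with $e_i\in\E$ and $w_i\in\W$. The sets $\E\subset\R^d$ and $\W\subset\R^n$ are known, compact, convex, and contain the origin, and $\E$ is semi-algebraic. The range $\M\subset\R^d$ of the sensor is compact and convex with non-empty interior. Samples with $\tilde\xi_i\notin\M$ are discarded.
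\end{assu}

Assumption~\ref{AsNoise} is in force throughout. The set $\W$ may also account for process noise during the experiment.

\begin{defn}[Feasible system set]
The set $\FSS$ consists of all $g\in\V^n$ such that for every retained sample there is a $\xi\in\tilde\xi_i-\E$ with $\tilde{x}_i^+-g(\xi)\in\W$.
\end{defn}

Clearly $f\in\FSS$. As in \cite{MA} and \cite{Bisoffi}, the definition uses no relation between the errors of different samples. If no such relation is known, then a property can be guaranteed from the data exactly if it holds on all of $\FSS$. Our explicit results concern the following special case.

\begin{assu}[Euclidean sensor]\label{AsEuc}
The vector $z$ consists of all monomials of degree at most $r\geq1$, where the constant may be omitted if $r$ is odd. The range satisfies $B_R\subseteq\M\subseteq[-R,R]^d$. The set $\E$ is the Euclidean ball of radius $\epsilon>0$ around the origin of $\R^d$ or, for exactly known inputs, of $\R^n\times\{0\}$. Its dimension is denoted by $d_e$.
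\end{assu}

\section{The resolution limit}\label{SecLimit}

We now introduce the geometric condition, evaluate it for Euclidean sensors, and show what happens when it fails.

\begin{defn}[Resolution]
The sensor resolves $z$ if for every nonzero $q\in\V$ there is a $c\in\M$ such that $q$ has no zero in $c-\E$.
\end{defn}

The condition involves neither $f$ nor $\W$. The critical polynomial for Euclidean sensors is
\begin{equation}\label{Pi}
\Pi_R(t)=\prod_{j=1}^r\Big(t-(2j-r-1)\frac{R}{r}\Big).
\end{equation}
Its zeros are simple, every point of $[-R,R]$ is within $R/r$ of one of them, and $\Pi_R(0)=0$ for odd $r$. Conversely, by \cite{GKP} (Corollary 1.7), every nonzero polynomial of degree $r$ leaves a point of $B_R$ at distance at least $R/r$ from its zeros. We need a quantitative version for vectors of polynomials.

\begin{lem}\label{LemPlank}
Let $q:\R^d\to\R^n$ be a nonzero polynomial map of degree at most $r$. There are $c\in B_R$ and a unit vector $v_0$ such that
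\begin{equation}\label{Plank}
v^Tq(\xi)\geq2^{-r}\Big(\cos\frac{\pi\theta}{2}-\beta\Big)\max_{B_R}|q|
\end{equation}
whenever $0\leq\theta<1$, $|\xi-c|\leq\theta R/r$, and $|v-v_0|\leq\beta\leq\cos(\pi\theta/2)$.
\end{lem}
\begin{proof}
By scaling, let $R=r$. The weight of \cite{GKP} is then
\begin{equation*}
G(t)=\prod_{j\geq0}\Big(1-\frac{t^2}{(r+1+2j)^2}\Big).
\end{equation*}
It is even and entire, and it is positive and decreasing on $[0,r+1)$ with $G(0)=1$. The product formulas of the sine and the cosine give $|G(t)|\leq\cosh(\pi|t|/2)$ for complex $t$, as well as
\begin{equation}\label{PiG}
\Pi_r(t)G(t)=a\cos\big(\pi(t-r)/2\big)
\end{equation}
with a constant $a>0$. Moreover,
\begin{equation*}
G(r)=\frac{\Gamma((r+1)/2)^2}{\Gamma(1/2)\,\Gamma(r+1/2)}\geq2^{-r},
\end{equation*}
because this quotient equals $2/\pi$ for $r=1$ and $1/3$ for $r=2$, and it is multiplied by more than $1/4$ when $r$ increases by two.

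Let $F(\xi)=G(|\xi|)q(\xi)$. Let $c$ maximize $|F|$ on $B_r$, and set $F_0=|F(c)|$ and $v_0=F(c)/F_0$. Then $F_0\geq2^{-r}\max_{B_r}|q|$.

We claim that $|F|\leq F_0$ on all of $\R^d$. For unit vectors $v'$ and $y$, the polynomial $h(t)=v'^Tq(ty)$ has degree at most $r$. At the nodes $t_j=r-2j$, $j=0,\dots,r$, equation \eqref{PiG} shows that $\Pi_r(t_j)$ alternates in sign and that $|h(t_j)|\leq F_0|\Pi_r(t_j)|/a$. For real $|t|>r$, the values at $t$ of the Lagrange basis polynomials of these nodes alternate in sign as well. Interpolation therefore yields $|h(t)|\leq F_0|\Pi_r(t)|/a$, and \eqref{PiG} proves the claim.

For a unit vector $y$, the function $t\mapsto v_0^TF(c+ty)$ extends to an entire function because $G$ is even. The argument of $G$ is a square root of $|c|^2+2tc^Ty+t^2$ and has modulus at most $|c|+|t|$, so the exponential type is at most $\pi/2$. Proposition~\ref{PropBS} gives $v_0^TF(\xi)\geq F_0\cos(\pi\theta/2)$ for $|\xi-c|\leq\theta$. Hence
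\begin{equation*}
v^TF(\xi)\geq F_0(\cos(\pi\theta/2)-\beta)\geq0.
\end{equation*}
Since $|\xi|<r+1$, we have $0<G(|\xi|)\leq1$, and \eqref{Plank} follows.
\end{proof}

\begin{coro}\label{CorLimit}
If $B_R\subseteq\M$, $\E\subseteq B_\epsilon$, $z$ has degree at most $r$, and $\epsilon<R/r$, then the sensor resolves $z$. Under Assumption~\ref{AsEuc}, it resolves $z$ if and only if $\epsilon<R/r$.
\end{coro}
\begin{proof}
Apply Lemma~\ref{LemPlank} to a scalar polynomial with $\beta=0$ and $\theta=r\epsilon/R$. Under Assumption~\ref{AsEuc} with $\epsilon\geq R/r$, the polynomial $\Pi_R(x_1)\in\V$ has a zero in $c-\E$ for every $c\in\M$.
\end{proof}

The next theorem shows that resolution is necessary. Its first part concerns unfavorable errors, and its second part concerns all errors.

\begin{thm}\label{ThmNec}
Suppose that the sensor does not resolve $z$, and let $f\in\V^n$ be arbitrary.
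\begin{itemize}
\item[(i)] For every choice of readings in $\M$, there are true regressors and admissible errors for which $\FSS$ is unbounded and contains a system that is not dissipative.
\item[(ii)] Let $n=1$, let $\V$ be invariant under translations, and replace $\E$ by $\E+B_{2\eta}$ for any $\eta>0$. Then there are $t_0$ and a nonzero $q\in\V$ such that $f+tq\in\FSS$ for all $t\geq t_0$ and all data.
\end{itemize}
\end{thm}
\begin{proof}
Let $q_0\in\V$ be nonzero with a zero in every set $c-\E$, $c\in\M$.

(i) Take such zeros as the true regressors. Then $f+q_0b\in\FSS$ for all $b\in\R^n$. There is a point $\xi^*=(x^*,u^*)\in\PP$ with $s(\xi^*)<0$ and $q_0(\xi^*)\neq0$. For a suitable $b$, the system $f+q_0b$ maps $\xi^*$ to $x^*$, so it violates \eqref{Diss} for every $\lambda$.

(ii) Choose a finite $\eta$-net $\{c_j\}$ of $\M$ and zeros $\zeta_j\in c_j-\E$ of $q_0$. Each set $c-(\E+B_{2\eta})$ with $c\in\M$ contains one of the balls $B(\zeta_j,\eta)$. Let $\bar{q}(\xi)$ be the mean of $q_0$ over $B(\xi,\eta)$. Then $\bar{q}\in\V$ by translation invariance.

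For small $\beta>0$, the polynomial $q=q_0-\beta\bar{q}$ takes both signs on each of the finitely many balls. This is clear if $q_0$ does. If $q_0\geq0$ on the ball, then $q(\zeta_j)=-\beta\bar{q}(\zeta_j)<0$, while $q>0$ at a fixed point where $q_0>0$. The case $q_0\leq0$ is symmetric.

Let $Y$ bound $|f|$ on $\M-(\E+B_{2\eta})$. For large $t$, the polynomial $f+tq$ attains every value of $[-Y,Y]$ on each ball. In particular, it attains $f(\xi_i)$ at an admissible point for every sample.
\end{proof}

If $\FSS$ contains a half-line $f+tq$, $t\geq t_0$, then its elements have no common radially unbounded storage function. Indeed, \eqref{Diss} fails for large $t$ at any $\xi\in\PP$ with $q(\xi)\neq0$.

One might hope to escape this obstruction by using that consecutive samples of one trajectory share their errors. The following construction, modeled on the anti-integrable limit \cite{Aubry}, shows that it persists for trajectories.

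\begin{thm}\label{ThmTraj}
Let $\M\subseteq[-R,R]^d$ and $[-\epsilon',\epsilon']^n\times\{0\}\subseteq\E$ with $\epsilon'>R/r$, and let $\Pi_R(x_j)\in\V$ for $j=1,\dots,n$. For every $f\in\V^n$ and all sufficiently large $t$, the system
\begin{equation*}
g_t=f+t\begin{bmatrix}\Pi_R(x_1)&\cdots&\Pi_R(x_n)\end{bmatrix}^T
\end{equation*}
has the following properties.
\begin{itemize}
\item[(i)] It belongs to $\FSS$ for all data.
\item[(ii)] For every finite sequence $(\tilde{x}(k),\tilde{u}(k))\in\M$, it has a trajectory with input $\tilde{u}$ and $|x(k)-\tilde{x}(k)|_\infty\leq\epsilon'$ for all $k$.
\item[(iii)] If $r\geq2$, it has a nonzero equilibrium in $[-R,R]^n$ for $u=0$.
\end{itemize}
\end{thm}
\begin{proof}
Fix $0<\eta<\min\{R/r,\epsilon'-R/r\}$ and consider the cubes $X=\prod_j[\zeta_j-\eta,\zeta_j+\eta]$, where each $\zeta_j$ is a zero of $\Pi_R$. They lie in $[-R,R]^n$. For every $\tilde{x}\in[-R,R]^n$, one of them lies within distance $\epsilon'$ of $\tilde{x}$ in the maximum norm.

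Let $Y\geq R$ bound $|f|_\infty$ on $[-R,R]^d$ and on $\M-\E$. The numbers $\Pi_R(\zeta_j\pm\eta)$ are nonzero and have opposite signs. Thus, for large $t$, the $j$th entry of $g_t(x,u)-y$ has opposite signs on the two faces $x_j=\zeta_j\pm\eta$ of $X$, for all $|u|_\infty\leq R$ and $|y|_\infty\leq Y$. By the Poincar\'e--Miranda theorem, the equation $g_t(x,u)=y$ has a solution $x$ in every cube $X$.

The choice $u=\tilde{u}_i$, $y=f(\xi_i)$ proves (i). For (ii), set the last state equal to the last reading and solve $g_t(x(k),\tilde{u}(k))=x(k+1)$ backwards in time. For (iii), apply the same argument to $g_t(x,0)-x$ on a cube with $\zeta_1\neq0$, which does not contain the origin.
\end{proof}

If $\PP$ contains the equilibrium in (iii), then $g_t$ is not dissipative for any $\ell_2$-gain supply rate. In that case, storage functions that depend on the coefficients, as proposed in \cite{MA}, cannot help either.

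\section{Data-driven dissipativity verification below the limit}\label{SecConvex}

In this section, we show that resolution is also sufficient and that convex optimization is enough to exploit it. We first derive a certificate for a given model, then an iteration that improves the model, and finally the dissipativity test.

\subsection{A convex certificate}

For a model $g\in\V^n$ and a direction $v\in\R^n$, let
\begin{equation*}
H(g,c,v)=\max_{e\in\E}v^Tg(c-e)
\end{equation*}
and define the gap of the $i$th sample by
\begin{equation}\label{Gap}
\varphi_i(g,v)=H(g,\tilde\xi_i,v)+\max_{w\in\W}v^Tw-v^T\tilde{x}_i^+.
\end{equation}
It measures how far the set of measurements that $g$ predicts extends beyond the actual measurement in direction $v$. The gap is convex in $g$ and convex in $v$. Consistency bounds it from below, which is a non-convex constraint on $g$. We bound it from above instead.

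Fix $N\in\mathbb{N}$. From now on, a cube is a closed cube of the lattice $N^{-1}\mathbb{Z}^d$ that lies in $\M$. We also divide each facet of $\Dir=\{v\in\R^n:|v|_\infty=1\}$ into closed patches of side length $1/N$. For $n=1$, the patches are the two points $\pm1$. A cell $C$ is the product of a cube and a patch, and $J$ is the number of cells. Set
\begin{align*}
\Lambda_C(q)&=\min\{v^Tq(c-e):(c,v)\in C,\ e\in\E\},\\
\Phi_C(g)&=\min\{\varphi_i(g,v):(\tilde\xi_i,v)\in C\},\\
\Phi(g)&=\max_C\Phi_C(g),
\end{align*}
where $\Phi(g)=\infty$ if some cube contains no reading. With $L=\sqrt{n}\max_{\M-\E}|z|$, we have
\begin{equation}\label{Lip}
|H(g,c,v)-H(g',c,v)|\leq L\|g-g'\|
\end{equation}
on $\M\times\Dir$. Hence $\Phi$ is $L$-Lipschitz whenever it is finite.

\begin{lem}\label{LemKappa}
If the sensor resolves $z$, then there is a $\kappa_0$ such that for all sufficiently large $N$
\begin{equation}\label{Mean}
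\|q\|\leq\frac{\kappa_0}{J}\sum_C[\Lambda_C(q)]_+,\quad\forall q\in\V^n.
\end{equation}
In particular, $\kappa=\kappa_0$ satisfies
\begin{equation}\label{Max}
\|q\|\leq\kappa\max_C\Lambda_C(q),\quad\forall q\in\V^n.
\end{equation}
If $B_R\subseteq\M$, $\E\subseteq B_\epsilon$, and $z$ has degree at most $r$, then \eqref{Max} also holds with
\begin{equation}\label{Explicit}
\kappa=\frac{2^r\,\underline\sigma^{-1/2}}{\cos(\pi\theta/2)-\sqrt{n}/N},\quad\theta=\frac{r}{R}\Big(\epsilon+\frac{2\sqrt{d}}{N}\Big),
\end{equation}
provided that $\theta<1$ and the denominator is positive. Here $\underline\sigma$ is the smallest eigenvalue of the mean of $zz^T$ over $B_R$.
\end{lem}
\begin{proof}
Let $I(q)$ be the mean of $[\min_{e\in\E}v^Tq(c-e)]_+$ over $(c,v)\in\M\times\Dir$. If $q\neq0$, then some entry of $q$ has no zero, and thus a constant sign, on some set $c-\E$. The integrand is positive at this $c$ and a signed coordinate vector $v$, so $I(q)>0$ by continuity. Hence $I$ has a positive minimum $I_0$ on $\{\|q\|=1\}$.

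All cells have the same measure, and they exhaust $\M\times\Dir$ in measure as $N\to\infty$. By uniform continuity, $J^{-1}\sum_C[\Lambda_C(q)]_+$ converges to $I(q)$ uniformly on $\{\|q\|=1\}$. Homogeneity yields \eqref{Mean} with $\kappa_0=2/I_0$.

For \eqref{Explicit}, let $q=Az\neq0$ and take $c$ and $v_0$ from Lemma~\ref{LemPlank}. A lattice cube containing $(1-\sqrt{d}/(NR))c$ lies in $B_R$ and in $B(c,2\sqrt{d}/N)$. Every $v$ in a patch containing $v_0/|v_0|_\infty$ is a multiple, by a factor of at least one, of a vector within $\sqrt{n}/N$ of $v_0$. For the product $C$ of this cube and this patch, $\Lambda_C(q)$ is therefore at least the right-hand side of \eqref{Plank} with $\beta=\sqrt{n}/N$. Finally, $\max_{B_R}|q|^2$ is at least the mean of $|Az|^2$ over $B_R$, which is at least $\underline\sigma\|A\|^2$.
\end{proof}

\begin{lem}\label{LemCert}
Let $\hat{f}\in\V^n$ be arbitrary and let $g\in\FSS$. If $(\tilde\xi_i,v)\in C$, then
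\begin{equation}\label{Key}
\Lambda_C(\hat{f}-g)\leq\varphi_i(\hat{f},v).
\end{equation}
Consequently, if $\kappa>0$ satisfies \eqref{Max}, then
\begin{equation}\label{Ball}
\FSS\subseteq\{g\in\V^n:\|g-\hat{f}\|\leq\kappa\Phi(\hat{f})\}.
\end{equation}
\end{lem}
\begin{proof}
There are $\xi\in\tilde\xi_i-\E$ and $w\in\W$ with $\tilde{x}_i^+=g(\xi)+w$. Thus
\begin{equation*}
v^T(\hat{f}-g)(\xi)=v^T\hat{f}(\xi)+v^Tw-v^T\tilde{x}_i^+\leq\varphi_i(\hat{f},v),
\end{equation*}
which gives \eqref{Key}. Minimize over the pairs $(i,v)$ of each cell and apply \eqref{Max}.
\end{proof}

The model $\hat{f}$ in Lemma~\ref{LemCert} need not be consistent with the data. For the true system, \eqref{Data} gives
\begin{equation}\label{Split}
\begin{aligned}
\varphi_i(f,v)={}&\big(H(f,\tilde\xi_i,v)-v^Tf(\tilde\xi_i-e_i)\big)\\
&+\big(\max_{w\in\W}v^Tw-v^Tw_i\big).
\end{aligned}
\end{equation}
Both terms are non-negative, and they are small if the errors are nearly extreme in direction $v$. If every cube contains a reading, then for arbitrary errors
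\begin{equation}\label{Worst}
0\leq\Phi(f)\leq\sqrt{n}\,(L_f\operatorname{diam}\E+\operatorname{diam}\W),
\end{equation}
where $L_f$ is the Lipschitz constant of $f$ on $\M-\E$. The method does not require knowledge of $L_f$.

\subsection{A globally contracting iteration}

The function $\Phi$ is not convex, since it selects one sample and one direction in each cell. We alternate between selecting and fitting.

\begin{algo}\label{Algo}
Choose $f_0\in\V^n$, a tolerance $\tau>0$, and a $\kappa>0$ with \eqref{Max}. For $k=0,1,\dots$ perform two steps.
\begin{itemize}
\item[1)] For each cell $C$, find a pair $(i_C,v_C)$ with $(\tilde\xi_{i_C},v_C)\in C$ and a number $\eta_C$ with
\begin{equation*}
\varphi_{i_C}(f_k,v_C)\leq\eta_C\leq\Phi_C(f_k)+\tau.
\end{equation*}
Output $f_k$ and $\rho_k=\kappa\max_C\eta_C$.
\item[2)] Let $f_{k+1}$ minimize, up to the tolerance $\tau$, the convex function
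\begin{equation*}
\Psi_k(g)=\frac1J\sum_C[\varphi_{i_C}(g,v_C)]_+
\end{equation*}
subject to $\|g-f_k\|\leq\rho_k$.
\end{itemize}
\end{algo}

In both steps, the model ranges over a known bounded set. The tolerance can therefore be met after replacing $\E$ and $\W$ by finite nets. Then step 1 solves one linear program per sample and patch, and step 2 is one semi-definite program that involves at most $J$ samples.

The difficulty in the analysis is that step 1 uses the wrong model. The maximizer in $H$ may jump within a cell, so the selection in that cell can be poor however small the cell is. The next lemma shows that such cells are rare, uniformly over all pairs of models.

\begin{lem}\label{LemOsc}
There is a constant $c_1$, depending only on $n$, $z$, $\M$, and $\E$, such that for all sufficiently large $N$ and all $g,g'\in\V^n$, the function $\Delta(c,v)=H(g,c,v)-H(g',c,v)$ satisfies
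\begin{equation*}
\frac1J\sum_C\Big(\max_C\Delta-\min_C\Delta\Big)\leq\frac{c_1}{N}\|g-g'\|.
\end{equation*}
\end{lem}
\begin{proof}
Let $J(t)$ be the number of cells with $\min_C\Delta\leq t<\max_C\Delta$. The sum over the cells equals $\int J(t)\,dt$. By \eqref{Lip}, $J(t)=0$ for $|t|>L\|g-g'\|$.

Fix a facet of $\Dir$ and regard $(c,v)$ as a point of $\R^l$ with $l=d+n-1$. Since $\E$ is semi-algebraic, the Tarski--Seidenberg theorem \cite{BCR} expresses the statement $\Delta(c,v)\leq t$ as a Boolean combination of sign conditions on a fixed finite family of polynomials in $c$, $v$, $t$, and the coefficients of $g$ and $g'$.

Now fix $g$, $g'$, and $t$, and multiply those members of the family that do not vanish identically in $(c,v)$. The product is a nonzero polynomial whose degree is bounded independently of $g$, $g'$, and $t$. On a cell where it has no zero, all signs are constant, and so is the truth value of $\Delta\leq t$. Such a cell is not counted by $J(t)$.

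Proposition~\ref{PropCubes}, applied to the $2n$ facets, gives $J(t)\leq2nc_0N^{l-1}$. The claim follows because $J$ is at least a positive constant times $N^l$ for large $N$.
\end{proof}

\begin{thm}\label{ThmConv}
Suppose that the sensor resolves $z$. There is an $N_0$, depending only on $n$, $z$, $\M$, and $\E$, with the following property. If $N\geq N_0$ and every cube contains a reading, then for every $f$, all admissible errors, and every $f_0$, the outputs of Algorithm~\ref{Algo} satisfy
\begin{gather}
\FSS\subseteq\{g\in\V^n:\|g-f_k\|\leq\rho_k\},\label{Enclosure}\\
\rho_k\leq K\big(\Phi(f)+\tau+2^{-k}\|f_0-f\|\big),\label{Radius}
\end{gather}
where $K=\kappa(1+L+4\kappa_0L)$.
\end{thm}
\begin{proof}
Since $\rho_k\geq\kappa\Phi(f_k)$, inclusion \eqref{Enclosure} follows from \eqref{Ball}. In particular, $f$ is feasible in step 2.

Let $\Delta(c,v)=H(f,c,v)-H(f_k,c,v)$. By \eqref{Gap},
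\begin{equation*}
\varphi_i(f,v)=\varphi_i(f_k,v)+\Delta(\tilde\xi_i,v).
\end{equation*}
Hence $\Phi_C(f_k)\leq\Phi_C(f)-\min_C\Delta$, and step 1 gives
\begin{align*}
\varphi_{i_C}(f,v_C)&\leq\Phi_C(f_k)+\tau+\max_C\Delta\\
&\leq\Phi(f)+\tau+\max_C\Delta-\min_C\Delta.
\end{align*}
The right-hand side is non-negative. Averaging over the cells and using Lemma~\ref{LemOsc}, we obtain
\begin{equation*}
\Psi_k(f)\leq\Phi(f)+\tau+\frac{c_1}{N}\|f_k-f\|.
\end{equation*}
On the other hand, \eqref{Mean} and \eqref{Key}, with $\hat{f}=f_{k+1}$ and $g=f$, yield
\begin{equation*}
\|f_{k+1}-f\|\leq\kappa_0\Psi_k(f_{k+1})\leq\kappa_0(\Psi_k(f)+\tau).
\end{equation*}
Choose $N_0\geq2\kappa_0c_1$ so large that Lemmas~\ref{LemKappa} and~\ref{LemOsc} apply. Then
\begin{equation*}
\|f_{k+1}-f\|\leq\tfrac12\|f_k-f\|+\kappa_0(\Phi(f)+2\tau),
\end{equation*}
and therefore
\begin{equation*}
\|f_k-f\|\leq2^{-k}\|f_0-f\|+2\kappa_0(\Phi(f)+2\tau).
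\end{equation*}
Since $\Phi$ is $L$-Lipschitz, $\rho_k\leq\kappa(\Phi(f)+\tau+L\|f_k-f\|)$. This proves \eqref{Radius}.
\end{proof}

By \eqref{Worst}, \eqref{Enclosure}, and \eqref{Radius}, the numbers $\|f_k\|+\rho_k$ are bounded independently of $D$. For fixed $\tau$, the size of each program is therefore independent of $D$, and the number of programs per iteration is linear in $D$. The enclosure \eqref{Enclosure} is valid for every $N$ for which \eqref{Max} holds, for instance with the explicit constant \eqref{Explicit}. The non-explicit number $N_0$ is needed only for \eqref{Radius}.

\subsection{The dissipativity test}

The enclosure replaces all samples by a single quadratic constraint, which can be treated by SOS multipliers as in \cite{MA}.

\begin{coro}\label{CorTest}
Suppose that \eqref{Enclosure} holds and let $\rho\geq\rho_k$ be positive.
\begin{itemize}
\item[(i)] All systems in $\FSS$ are dissipative if a continuous $\lambda\geq0$ satisfies
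\begin{equation}\label{Test}
\lambda(f_k(\xi)+\omega)-\lambda(x)\leq s(\xi)
\end{equation}
for all $\xi\in\PP$ and $|\omega|\leq\rho|z(\xi)|$. This is the case if $\lambda,\sigma_0,\dots,\sigma_{n_p}$, and
\begin{align*}
\psi(\xi,\omega)={}&s(\xi)+\lambda(x)-\lambda(f_k(\xi)+\omega)\\
&+\sigma_0\,(|\omega|^2-\rho^2|z(\xi)|^2)+\textstyle\sum_{j\geq1}\sigma_jp_j
\end{align*}
are SOS polynomials.
\item[(ii)] If \eqref{System} is strictly dissipative with storage function $\lambda$ and margin $\mu$, then \eqref{Test} holds whenever $\rho\leq\min\{1,c_2\mu\}$, where $c_2>0$ depends only on $f$, $\lambda$, $z$, and $\PP$.
\item[(iii)] Let $\lambda=x^TPx$ with $P\succeq0$, and let
\begin{equation*}
\psi_0=s+\lambda-\lambda\circ f-\mu|z|^2+\textstyle\sum_{j\geq1}\sigma_jp_j
\end{equation*}
be SOS. Then $\psi$ is SOS for a constant $\sigma_0\geq0$ whenever $\rho\leq1$ and $\rho\|P\|(\|f\|^2+8)\leq\mu$.
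\end{itemize}
\end{coro}
\begin{proof}
(i) Every $g\in\FSS$ satisfies $|g(\xi)-f_k(\xi)|\leq\rho|z(\xi)|$. The multiplier terms of $\psi$ are non-positive on the set in question, so $\psi\geq0$ implies \eqref{Test}.

(ii) Write $f_k(\xi)+\omega=f(\xi)+y$. Then $|y|\leq2\rho|z(\xi)|$. For $\xi\in\PP$ and $\rho\leq1$, the gradient of $\lambda$ on the segment from $f(\xi)$ to $f(\xi)+y$ is bounded by a constant times $|z(\xi)|$. If $z$ has a constant entry, this follows from $|z|\geq1$. Otherwise, it follows from $\nabla\lambda(0)=0$. Thus $\lambda(f+y)-\lambda(f)$ is at most a constant times $\rho|z|^2$, and \eqref{Diss} gives the claim.

(iii) Let $f=Az$ and $f_k=A_kz$. Regard $z$ as a free vector and set $y=(A_k-A)z+\omega$. Then $|y|^2\leq2\rho^2|z|^2+2|\omega|^2$, and
\begin{align*}
2(Az)^TPy+y^TPy&\leq\|P\|\Big(\rho\|A\|^2|z|^2+\frac2\rho|y|^2\Big)\\
&\leq\|P\|\Big(\rho(\|A\|^2+4)|z|^2+\frac4\rho|\omega|^2\Big).
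\end{align*}
For $\sigma_0=4\|P\|/\rho$, the difference $\psi-\psi_0$ is therefore a positive semi-definite quadratic form in $(z,\omega)$, and hence SOS.
\end{proof}

\section{Comparison with the exact feasible system set}\label{SecCompare}

So far, all statements were deterministic. We now show that the radius tends to zero for random data, and we compare it with the size of $\FSS$. As usual for convergence of membership sets \cite{Bai}, \cite{MA2}, the error bounds have to be tight. Let $\nu$ be the product of the uniform distributions on $\M$, $\E$, and $\W$, each taken within its affine hull. The number $D$ also counts discarded samples.

\begin{assu}[Rich data]\label{AsRich}
The triples $(\tilde\xi_i,e_i,w_i)$ are adapted to a filtration $(\mathcal{H}_i)_{i\geq0}$. There are $T_0\in\mathbb{N}$ and $\alpha>0$ such that
\begin{equation*}
\Pr[(\tilde\xi_i,e_i,w_i)\in U\mid\mathcal{H}_{i-T_0}]\geq\alpha\,\nu(U)
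\end{equation*}
for all $i\geq T_0$ and all Borel sets $U$.
\end{assu}

The delay $T_0$ admits data from one trajectory, where $w_i$ is part of $e_{i+1}$. For such data, it suffices that the sensor errors are independent, uniformly distributed, and independent of the trajectory, and that the true regressor has a conditional density bounded away from zero on $\M-\E$, given the past up to $T_0\geq2$ steps earlier.

\begin{thm}\label{ThmRate}
Fix $N$ with $J\geq1$. Under Assumption~\ref{AsRich}, $\Phi(f)\to0$ almost surely as $D\to\infty$. If, in addition, Assumption~\ref{AsEuc} holds and $\W=B_\delta$ with $\delta>0$, then there is a $c_3>0$ such that
\begin{equation}\label{Tail}
\Pr[\Phi(f)>t]\leq J\exp\big(-c_3Dt^{(d_e+3)/2}\big)
\end{equation}
for all $D\geq T_0$ and all sufficiently small $t>0$.
\end{thm}
\begin{proof}
Fix a cell $C$ and $t>0$. Let $U$ be the set of triples $(\tilde\xi,e,w)$ for which \eqref{Split} is at most $t$ for some $v$ with $(\tilde\xi,v)\in C$. Considering the samples $T_0,2T_0,\dots$, we find
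\begin{equation}\label{Miss}
\Pr[\Phi_C(f)>t]\leq(1-\alpha\nu(U))^{\lfloor D/T_0\rfloor}.
\end{equation}
For fixed $v$, expression \eqref{Split} is continuous in the triple, and for every reading it vanishes at some pair of errors. Thus $\nu(U)>0$. Since $\Phi(f)$ is non-increasing in $D$, it tends to zero almost surely.

For \eqref{Tail}, we bound $\nu(U)$ from below. Fix $(c,v)\in C$ and let $\xi^*$ maximize $v^Tf$ on the ball $c-\E$. Derivatives and volumes refer to the affine hull of this ball. The first and second derivatives of $v^Tf$ are bounded uniformly in $(c,v)$.

If the gradient vanishes at $\xi^*$, then $v^Tf$ is within $O(t)$ of its maximum on the part of the ball within distance $\sqrt{t}$ of $\xi^*$. This part has volume of order $t^{d_e/2}$. Otherwise, $\xi^*$ lies on the boundary and the gradient is a positive multiple of the outer unit normal $y$. Points of the ball satisfy
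\begin{equation}\label{Cap}
|\xi^*-\xi|^2\leq2\epsilon\,y^T(\xi^*-\xi).
\end{equation}
Hence $v^Tf$ is within $O(t)$ of its maximum on the cap $y^T(\xi^*-\xi)\leq t$, whose volume has order $t^{(d_e+1)/2}$. In both cases, the first term of \eqref{Split} is $O(t)$ for a set of errors $e$ whose volume is at least a positive constant times $t^{(d_e+1)/2}$.

The vectors $w\in\W$ with $|w|\geq\delta-t$ for which $v=w/|w|_\infty$ lies in the patch of $C$ form a set with volume of order $t$. For this $v$, the second term of \eqref{Split} is at most $\sqrt{n}\,t$. After rescaling $t$ by a constant, Fubini's theorem shows that $\nu(U)$ is at least a positive constant times $t^{(d_e+3)/2}$. Now \eqref{Miss} and a union bound over the cells give \eqref{Tail}.
\end{proof}

Below the limit, take $\tau=1/D$ and $k=\lceil\log_2D\rceil$ in Theorem~\ref{ThmConv}. Then \eqref{Tail} gives $\rho_k=O(D^{-2/(d_e+3)})$ in probability. The next theorem shows that, in non-degenerate cases, no enclosure of $\FSS$ has a better order.

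\begin{thm}\label{ThmLower}
Let Assumption~\ref{AsEuc} hold and let $\W=B_\delta$ with $\delta>0$. Suppose that on $\M\times\E\times\W$ the law of each triple $(\tilde\xi_i,e_i,w_i)$ is at most a fixed multiple of $\nu$. Suppose also that the Jacobian $f'$ of $f$ along the span of $\E$ has rank $n$ on $\M-\E$. Then there is a $c_4$ such that, for all sufficiently small $t>0$,
\begin{equation*}
\Pr\big[\{g:\|g-f\|\leq t\}\subseteq\FSS\big]\geq1-c_4Dt^{(d_e+3)/2}.
\end{equation*}
\end{thm}
\begin{proof}
Consider one retained sample and omit its index. Call it harmless if $|\tilde{x}^+-f(\zeta)|\leq\delta-Lt$ for some $\zeta\in\tilde\xi-\E$. A harmless sample is consistent with every $g$ that satisfies $\|g-f\|\leq t$. If $|w|\leq\delta-Lt$, then $\zeta=\xi$ shows that the sample is harmless.

Let $|w|>\delta-Lt\geq\delta/2$. By the rank condition and compactness, the vector $b=f'(\xi)^Tw$ satisfies $|b|\geq b_0$ for a constant $b_0>0$. Set $y=b/|b|$, $\xi^*=\tilde\xi+\epsilon y$, and
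\begin{equation*}
a=y^T(\xi^*-\xi)=\epsilon+y^Te\geq0.
\end{equation*}
For $\theta\in[0,1]$, the point $\zeta=\xi+\theta(\xi^*-\xi)$ lies in $\tilde\xi-\E$. Taylor's formula and \eqref{Cap} give
\begin{equation*}
|\tilde{x}^+-f(\zeta)|^2\leq\delta^2-2\theta b_0a+c_5\theta^2a
\end{equation*}
with a constant $c_5>0$ that does not depend on the sample. For $\theta=\min\{1,b_0/c_5\}$, it follows that
\begin{equation*}
|\tilde{x}^+-f(\zeta)|\leq\delta-\frac{\theta b_0}{2\delta}a.
\end{equation*}
Thus a sample is harmless unless $|w|>\delta-Lt$ and $a<2\delta Lt/(\theta b_0)$.

The substitution $(\tilde\xi,e,w)\mapsto(\xi,e,w)$ preserves volume, and $y$ depends only on $\xi$ and $w$. The first condition confines $w$ to a shell of volume $O(t)$. For fixed $(\xi,w)$, the second confines $e$ to a cap of volume $O(t^{(d_e+1)/2})$. A union bound over the samples completes the proof.
\end{proof}

We can now combine the results for Euclidean sensors.

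\begin{thm}[Resolution limit]\label{ThmMain}
Let Assumptions~\ref{AsNoise} and~\ref{AsEuc} hold, and let $f\in\V^n$.
\begin{itemize}
\item[(a)] Let $\epsilon<R/r$ and $N\geq N_0$. If every cube contains a reading, then $\FSS$ is bounded for all admissible errors, and Algorithm~\ref{Algo} encloses it as in \eqref{Enclosure} and \eqref{Radius}. If $f$ is strictly dissipative and Assumption~\ref{AsRich} holds, then there are $\tau$ and $k$, independent of $D$, such that almost surely the test \eqref{Test} is feasible for all sufficiently large $D$.
\item[(b)] Let $\epsilon\geq R/r$. For every choice of readings in $\M$, there are true regressors and admissible errors for which $\FSS$ is unbounded and contains a system that is not dissipative.
\item[(c)] Let $\epsilon>\sqrt{n}\,R/r$. For all data, $\FSS$ is unbounded and has no common radially unbounded storage function.
\end{itemize}
\end{thm}
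\begin{proof}
The first statement of (a) follows from Corollary~\ref{CorLimit} and Theorem~\ref{ThmConv}. For the second, fix $f_0$, let $\rho=\min\{1,c_2\mu\}$, and choose $\tau$ and $k$ such that $K(\tau+2^{-k}\|f_0-f\|)\leq\rho/2$. By Theorem~\ref{ThmRate}, almost surely $K\Phi(f)\leq\rho/2$ for all large $D$. Then $\rho_k\leq\rho$, and Corollary~\ref{CorTest}(ii) applies.

Part (b) follows from Corollary~\ref{CorLimit} and Theorem~\ref{ThmNec}(i). Part (c) follows from Theorem~\ref{ThmTraj}(i) with $\epsilon'=\epsilon/\sqrt{n}$, since $\FSS$ then contains a half-line.
\end{proof}

For scalar systems, (a) and (c) form a zero--infinity law: with rich data, the diameter of $\FSS$ tends to zero if $\epsilon<R/r$ and is always infinite if $\epsilon>R/r$. We close the section with an extension to input-output data, which \cite{MA} names as a topic for future work.

\begin{rmk}
Theorem~\ref{ThmConv} and the first statement of Theorem~\ref{ThmRate} do not use the relation $d=n+m$. They apply with $n=1$ to polynomial input-output models $y(t+1)=f(\xi(t))$, where $\xi(t)$ collects the last $l$ outputs and inputs. If each output is measured with error at most $\epsilon$ and the inputs are exact, then $\E=[-\epsilon,\epsilon]^l\times\{0\}$. By Corollary~\ref{CorLimit}, the sensor resolves $z$ if $B_R\subseteq\M$ and $\sqrt{l}\,\epsilon<R/r$. Under Assumption~\ref{AsRich}, Algorithm~\ref{Algo} then yields arbitrarily small guaranteed enclosures from noisy outputs.
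\end{rmk}

\section{Examples}\label{SecEx}

Two examples that can be computed by hand illustrate the two sides of the limit.

\subsection{Example 1}

Consider the first example system of \cite{MA},
\begin{equation*}
f(x,u)=-0.8x+0.1x^2+u,
\end{equation*}
with readings $|\tilde{x}|\leq1$, exact inputs $|u|\leq0.1$, and all monomials of degree at most two. After scaling the input, Assumption~\ref{AsEuc} holds with $R=1$, so the limit is $\epsilon=1/2$. For $\epsilon=0.6$, let
\begin{equation*}
g(x,u)=f(x,u)+18\,(x^2-1/4).
\end{equation*}
On the two intervals $0.4\leq|x|\leq0.6$, we have $|f|\leq0.616$, while the second term ranges from $-1.62$ to $1.98$. For every input, $g$ thus maps each interval onto a superset of $[-1,1]$. It has a trajectory within $0.6$ of any sequence of readings, and for $u=0$ it has an equilibrium in each interval. No experiment within the range can exclude this system, so no finite $\ell_2$-gain can be guaranteed on $|x|\leq1$, $|u|\leq0.1$.

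\subsection{Example 2}

Let $f(x,u)=x/2+u$ and $z=(x,u)$, with $\PP=\M=[-R,R]^2$, exact inputs, and state errors of size at most $\epsilon<R$. The $\ell_2$-gain of $f$ is $2$.

Suppose first that the errors are lumped into an equation error by means of the prior bound $|\partial f/\partial x|\leq1$. The resulting noise bound is $2\epsilon$. The system $(1/2+\epsilon/(2R))x+u$ meets this bound on every sample. Hence the gain that can be certified in this way is at least $2/(1-\epsilon/R)$ for any amount of data.

Algorithm~\ref{Algo} needs no such prior bound. For $\lambda=2x^2$ and $\gamma^2=4+\eta$ with $\eta>0$,
\begin{equation*}
s+\lambda-\lambda\circ f=\tfrac12(x-2u)^2+\eta u^2\geq\frac{\eta}{5+2\eta}|z|^2.
\end{equation*}
By Corollary~\ref{CorTest}(iii), the SOS test certifies $\gamma=2+O(\rho_k)$ for small $\rho_k$. For rich data, Theorems~\ref{ThmConv} and~\ref{ThmRate} with $d_e=1$ give $\gamma=2+O(D^{-1/2})$ in probability. Since $(1/2+t)x+u$ has gain at least $2+4t$ for small $t>0$, no test that covers $\FSS$ achieves a better order under the density bound of Theorem~\ref{ThmLower}.

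\section{Conclusions}

Whether dissipativity of a polynomial system can be verified from sensor error bounds alone is governed by a geometric condition, which for Euclidean sensors reads $r\epsilon<R$. If it fails, admissible errors can defeat every method. If it holds and the readings cover the range finely enough, a globally contracting sequence of convex programs yields guaranteed enclosures, and these become arbitrarily small for rich data.

Three questions remain open. The number of cells is exponential in the dimension, and we have no explicit value for $N_0$. For $n>1$ and rich data, we have not determined what happens to an individual system between $R/r$ and $\sqrt{n}\,R/r$. Finally, Theorem~\ref{ThmLower} concerns the sample-wise set $\FSS$, so methods that use the errors shared along a trajectory may converge faster.

\begin{thebibliography}{99}

\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, pp. 321--351, 1972.

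\bibitem{Koch} A. Koch, J. Berberich, and F. Allg\"ower, ``Verifying dissipativity properties from noise-corrupted input-state data,'' arXiv:2004.07270, 2020.

\bibitem{Waarde} H. J. van Waarde, M. K. Camlibel, P. Rapisarda, and H. L. Trentelman, ``Data-driven dissipativity analysis: Application of the matrix S-lemma,'' arXiv:2109.02090, 2021.

\bibitem{MA} T. Martin and F. Allg\"ower, ``Dissipativity verification with guarantees for polynomial systems from noisy input-state data,'' arXiv:2008.03231, 2020.

\bibitem{MA2} T. Martin and F. Allg\"ower, ``Data-driven inference on optimal input-output properties of polynomial systems with focus on nonlinearity measures,'' arXiv:2103.10306, 2021.

\bibitem{Musavi} N. Musavi, Z. Guo, G. E. Dullerud, and Y. Li, ``Finite sample identification of analytic nonlinear systems,'' arXiv:2608.29908, 2026.

\bibitem{Cerone} V. Cerone, D. Piga, and D. Regruto, ``Set-membership error-in-variables identification through convex relaxation techniques,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 2, pp. 517--522, 2012.

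\bibitem{Miller} J. Miller, T. Dai, and M. Sznaier, ``Data-driven superstabilizing control of error-in-variables discrete-time linear systems,'' in \emph{Proc. 61st IEEE Conf. Decision and Control}, 2022.

\bibitem{Bisoffi} A. Bisoffi, L. Li, C. De Persis, and N. Monshizadeh, ``Controller synthesis for input-state data with measurement errors,'' arXiv:2402.04157, 2024.

\bibitem{GKP} A. Glazyrin, R. Karasev, and A. Polyanskii, ``Covering by planks and avoiding zeros of polynomials,'' arXiv:2112.05382, 2021.

\bibitem{Kalka} A. Kalka and S. Kuhnt, ``The numerical statistical fan for noisy experimental designs,'' arXiv:2005.04051, 2020.

\bibitem{Shary} S. P. Shary, ``Weak and strong compatibility in data fitting problems under interval uncertainty,'' \emph{Adv. Data Sci. Adapt. Anal.}, vol. 12, no. 1, 2020.

\bibitem{Boas} R. P. Boas, \emph{Entire Functions}. Academic Press, 1954.

\bibitem{Wongkew} R. Wongkew, ``Volumes of tubular neighbourhoods of real algebraic varieties,'' \emph{Pacific J. Math.}, vol. 159, no. 1, pp. 177--184, 1993.

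\bibitem{Aubry} S. Aubry and G. Abramovici, ``Chaotic trajectories in the standard map. The concept of anti-integrability,'' \emph{Physica D}, vol. 43, pp. 199--219, 1990.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Bai} E.-W. Bai, H. Cho, and R. Tempo, ``Convergence properties of the membership set,'' \emph{Automatica}, vol. 34, no. 10, pp. 1245--1249, 1998.

\end{thebibliography}

\end{document}
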